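# Unlearning Without the Data via Reweighted Bagging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that must honor deletion requests may no longer be able to consult its training data. We ask how much it has to store in order to unlearn at the optimal statistical rate, for general convex Lipschitz losses with $n$ examples in dimension $d$. We give a black-box reduction that unlearns $n^{1-\gamma}$ randomly chosen examples after polynomial precomputation, for any fixed $\gamma>0$. It needs no smoothness and evaluates no loss or gradient at deletion time. We then show that the optimal storage is $d^{1/\gamma}$ bits, up to factors of $n^{O(1/\gamma)}$. With less storage, every algorithm must reread a constant fraction of the dataset. If the $k$ deleted examples are instead chosen adversarially, the storage threshold is exponential in $k$. The lower bounds place no restriction on computation or on how an example is accessed.

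## 1 Setup

Our subject is machine unlearning for stochastic convex optimization:
$$\min_{w\in W}F(w):=\mathbb E_{f\sim\mathcal P}[f(w)].$$
The domain $W$ is a known closed convex subset of the unit ball of $\mathbb R^d$, and $\mathcal P$ is an unknown distribution over convex 1-Lipschitz functions on $W$. We call each $f$ an *example*. Its description may be very long: in federated learning, $f$ is the objective defined by one client's entire local dataset. For $S=(f_1,\dots,f_n)$ and $D\subseteq[n]$, let $S_D$ be the subsequence indexed by $D$ and $S_{-D}$ the remaining subsequence.

A *scheme* for $n$ examples and $k\le n/2$ deletions consists of two randomized procedures. The learner takes a dataset $S$, publishes a model $\mathrm{Learn}(S)\in W$, and stores a summary of $M$ bits. The unlearner receives the summary and a request $D$, and publishes a model $\mathrm{Forget}(S,D)\in W$. To find out anything else about $S$, it must *read* examples. Reads may be adaptive, and each reveals one example completely. Deleted and retained examples may both be read.

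We require accuracy and forgetting. A scheme is *$L$-accurate* if, for every $\mathcal P$ and every i.i.d. dataset $S'$ of size between $n/2$ and $n$,
$$\mathbb E F(\mathrm{Learn}(S'))-\min_W F\le L/\sqrt n .$$
Constant $L$ is statistically optimal. The error on a request is the total variation distance from retraining:
$$\mathrm{err}(S,D)=\mathrm{TV}\big(\mathrm{Forget}(S,D),\mathrm{Learn}(S_{-D})\big).$$
A scheme has error $\delta$ on *arbitrary requests* if $\mathrm{err}(S,D)\le\delta$ for every $S$ of size $n$ and every $|D|\le k$. It has error $\delta$ on *random requests* if $\mathbb E_D\,\mathrm{err}(S,D)\le\delta$ for every such $S$ and every $1\le j\le k$, where $D$ is a uniform subset of size $j$.

In this paper we locate the storage threshold at which reading becomes unnecessary. For $k=n^{1-\gamma}$ random deletions and polynomially large $d$, it lies between $(d/n^3)^{1/\gamma}$ and $(n^3d)^{1/\gamma}$, up to constants. Above this range no example needs to be read. Below it, $\Omega(n)$ examples must be read. For arbitrary requests the threshold is $2^{\Theta(k)}$.

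Our guarantees concern the published model, not the stored summary. The precomputation also costs much more than one training run. The results therefore address the case in which examples are too large to keep, or losses cannot be evaluated later.

## 2 Prior Work

Comparing an updated model with a retrained one goes back to Ginart et al. [1]. Sekhari et al. [2] asked how many examples can be unlearned from stored statistics, without the retained data, while preserving population risk. With no stored statistics, differential privacy is essentially the best approach [3]. It gives excess risk about $1/\sqrt n+k\sqrt d/n$, so it supports about $\sqrt{n/d}$ deletions at the optimal rate. Storing a Hessian and taking a Newton step [2, 4] supports about $n/d^{1/4}$ deletions at constant risk, provided the Hessians are Lipschitz. Both guarantees vanish in high dimension. To our knowledge, the power of polynomial-size summaries for general convex losses was open. Storage bounds for discrete hypothesis classes appear in [5, 6].

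Other work allows access to the retained data. Ullah et al. [7] and Ullah and Arora [8] achieve exact unlearning of the entire state. For Lipschitz losses, [8] obtains risk $\tilde O(1/\sqrt n+d^{1/4}/\sqrt Q)$ with $\tilde O(Q)$ gradient evaluations per deletion. Van Waerebeke et al. [9] prove lower bounds for first-order methods started at the old optimum, and Regehr et al. [10] study the optimal risk for smooth strongly convex losses. Table 1 compares the closest methods.

| Method | Smoothness | Reads data | Requests | Deletions |
|---|---|---|---|---|
| Private training [3] | Not needed | No | Arbitrary | $\sqrt{n/d}$ |
| Newton step [2] | Needed | Deleted examples | Arbitrary | $n/d^{1/4}$ (constant risk) |
| Coupling [8] | Not needed | Yes | Arbitrary | $\Omega(n)$ |
| **This work** | Not needed | No | Random | $n^{1-\gamma}$ |

*Table 1: Deletions supported with polynomial storage, at the optimal rate unless noted. Logarithms are suppressed.*

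Our algorithm builds on bagging [11]. Efron [12] reused resamples that omit a point to estimate the effect of removing it, and later gave a first-order influence formula for bagged estimators [13]. Soloff et al. [14] proved that bagging is stable on average, which corresponds to the degree-zero case of our Proposition 1. Datamodels [15] predict retraining by a linear function of the subset used. They were analyzed by Fourier methods in [16] and applied to unlearning in [17]. Gunn [18] predicts the effect of deletions from sketches of higher derivatives under a stability assumption. We need no such assumption on the learner.

Section 3 outlines the argument. Sections 4–6 give the upper bounds, Section 7 gives the lower bounds, and Section 8 combines them.

## 3 Overview of Approach

Consider the following strategy, which works with any base learner.

1. Train the base learner on many random subsets $T$ of the data, and store the models.
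2. Publish their average, plus a little Gaussian noise.
3. On request $D$, average only the models with $T\cap D=\emptyset$.

Convexity keeps the average accurate. However, a random half of the data avoids $D$ with probability $2^{-|D|}$. Step 3 is thus an importance-sampling estimate with exponentially large variance.

We replace its weight by a signed low-degree polynomial. This adds a small bias and makes the variance polynomial. Typically every stored model has seen many deleted examples, but their influence cancels in the weighted sum. The analysis has four steps.

1. As a function of the request, the bagged model has geometrically decaying Fourier weight (Section 4).
2. Polynomially many stored models estimate its low-degree part so accurately that the noise hides the error (Section 5).
3. Using the noise itself as compression error saves a further factor of $d$ (Section 6).
4. A product of fingerprinting statistics shows that the remaining storage is necessary (Section 7).

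## 4 Low-Degree Structure of Bagging

Let $\mathcal A$ be a deterministic base learner with expected excess risk at most $L_0/\sqrt{s+1}$ on $s\ge0$ i.i.d. examples. Projected online gradient descent with averaged iterates has this property with $L_0=3$.

Set $\sigma=1/\sqrt{nd}$. Define $R:\mathbb R^d\to W$ by clipping each coordinate to $[-1,1]$, rounding it toward zero to a multiple of $\sigma$, and projecting onto $W$. The range of $R$ has size $Y\le(3/\sigma)^d$, and
$$\|R(u)-w\|\le\|u-w\|+1/\sqrt n\qquad(w\in W).\tag{1}$$
Let $\zeta$ be a standard Gaussian vector. For a fixed $u$ and a random $\hat u$ independent of $\zeta$, the total variation bound for shifted Gaussians gives
$$\mathrm{TV}\big(R(\hat u+\sigma\zeta),R(u+\sigma\zeta)\big)\le\frac{\mathbb E\|\hat u-u\|}{2\sigma}.\tag{2}$$

Write $h(T)=R(\mathcal A(S_T))$. The *bagged model* $H(S)$ is the mean of $h(T)$ over a uniformly random subset $T$ of the indices of $S$. In particular, $H(S_{-D})$ is the mean over uniform $T\subseteq[n]\setminus D$.

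Fix a request size $1\le j\le k$ and put
$$p=\frac jn,\qquad q=\frac{1-p}2,\qquad \rho=\sqrt{\frac p{1+p}}.$$
For $J\subseteq[n]$ define
$$\chi_J(D)=\prod_{i\in J}\frac{\mathbf 1[i\in D]-p}{\sqrt{p(1-p)}},\qquad \psi_J(T)=\prod_{i\in J}\frac{\mathbf 1[i\in T]-q}{\sqrt{q(1-q)}}.$$
Call a set *$p$-random* if it contains each index independently with probability $p$. The $\chi_J$ form an orthonormal basis for functions of a $p$-random set, and the $\psi_J$ do so for a $q$-random set.

Let $\hat h_J=\mathbb E[h(T)\psi_J(T)]$ for $q$-random $T$. For a degree $r\ge0$, let $\hat H$ be the matrix with columns $(\hat h_J)_{|J|\le r}$, and let
$$\phi(D)=\big((-\rho)^{|J|}\chi_J(D)\big)_{|J|\le r}.$$

**Proposition 1.** *For every dataset, $\|\hat H\|_F\le1$. If $D$ is a uniform subset of size $j$, then*
$$\mathbb E\|H(S_{-D})-\hat H\phi(D)\|^2\le2n(k/n)^{r+1},\qquad \mathbb E\|\phi(D)\|^2\le2en\,k^r .$$

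*Proof.* Parseval's identity gives $\sum_J\|\hat h_J\|^2\le1$.

Independently place each index in $D$ with probability $p$, in $T$ with probability $q$, and in neither with probability $q$. Given $D$, the set $T$ is a uniform subset of its complement. Hence $H(S_{-D})=\mathbb E[h(T)\mid D]$.

For a single index,
$$\mathbb E[\chi_{\{i\}}\psi_{\{i\}}]=\frac{-pq}{\sqrt{p(1-p)q(1-q)}}=-\rho.$$
Every mean-zero function of one bit is a multiple of the standardized bit, so $\mathbb E[\psi_{\{i\}}\mid D]=-\rho\chi_{\{i\}}$. Expanding $h$ and using independence,
$$H(S_{-D})=\sum_{J\subseteq[n]}(-\rho)^{|J|}\chi_J(D)\,\hat h_J .$$
For $p$-random $D$, orthonormality bounds the mean squared truncation error by $\rho^{2(r+1)}\le(k/n)^{r+1}$. It also gives
$$\mathbb E\|\phi(D)\|^2=\sum_{l\le r}\binom nl\rho^{2l}\le\sum_{l\le r}\frac{k^l}{l!}\le ek^r .$$
Finally, $j$ is a mode of $|D|$, so $\Pr(|D|=j)\ge1/(2n)$. Conditioning on this event multiplies each bound by at most $2n$. ∎

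## 5 Unlearning by Reweighting

We estimate $\hat H\phi(D)$ by sampling, as in the low-degree algorithm of Linial et al. [19]. Define
$$\lambda(D,T)=\sum_{|J|\le r}(-\rho)^{|J|}\chi_J(D)\psi_J(T).$$
This is a sum of elementary symmetric polynomials in $n$ numbers, so it takes $O(n(r+1))$ operations to evaluate. For fixed $D$ and $q$-random $T$,
$$\mathbb E[\lambda(D,T)h(T)]=\hat H\phi(D),\qquad \mathbb E[\lambda(D,T)^2]=\|\phi(D)\|^2.\tag{3}$$

Let $0<\delta<1$, $0<\gamma\le1$ and $1\le k\le\min(n/2,n^{1-\gamma})$. Set
$$N=\frac{2n^2d}{\delta^2},\qquad r=\left\lfloor\frac{\log N}{\log(n/k)}\right\rfloor,\qquad B=\lceil eNk^r\rceil.$$
Since $\log k/\log(n/k)\le(1-\gamma)/\gamma$, these choices satisfy
$$(k/n)^{r+1}\le1/N,\qquad Nk^r\le N^{1/\gamma}.\tag{4}$$

> **Algorithm 1: Reweighted Bagging**
>
> *Learning.*
> 1. Average $h(T)$ over $B$ independent uniform subsets. Add $\sigma\zeta$, apply $R$, and publish the result.
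> 2. For each $j\le k$, draw $B$ independent $\frac{1-j/n}{2}$-random sets $T_{j,b}$. Store the pairs $(T_{j,b},h(T_{j,b}))$.
>
> *Unlearning a request $D$ of size $j$.*
> 1. Compute $\hat w=\frac1B\sum_{b=1}^B\lambda(D,T_{j,b})\,h(T_{j,b})$.
> 2. Publish $R(\hat w+\sigma\zeta)$, using fresh noise.

**Theorem 1.** *Algorithm 1 is $(2L_0+3)$-accurate, has error $\delta$ on random requests, and reads no examples. It trains and stores $O(kN^{1/\gamma})$ base models, using $O(n+d\log(nd))$ bits for each.*

*Proof.* If $T$ is a uniform subset of $n'\ge n/2$ indices, then $\mathbb E[1/(|T|+1)]\le2/(n'+1)\le4/n$. By (1), $h(T)$ has expected excess risk at most $(2L_0+1)/\sqrt n$. Averaging preserves this bound by convexity. The noise and the last application of $R$ add at most $2/\sqrt n$.

By (3), Proposition 1 and (4),
$$\mathbb E\|\hat w-H(S_{-D})\|^2\le2n(k/n)^{r+1}+\frac{2enk^r}B\le\frac{4n}N=2\delta^2\sigma^2.$$
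By (2), the unlearned model is within expected total variation $\delta/\sqrt2$ of $R(H(S_{-D})+\sigma\zeta)$. Retraining with the same $B$ and $\sigma$ is within $1/(2\sigma\sqrt B)\le\delta/4$ of the same distribution. The two errors sum to less than $\delta$. ∎

For fixed $\gamma$, both procedures run in time polynomial in $n,d,1/\delta$, given the base learner and projections onto $W$. Different request sizes use independent models and noise. So if $k$ random deletions arrive one at a time, the entire sequence of outputs is within expected total variation $k\delta$ of independent retraining after each deletion.

## 6 Compressed Summaries

Algorithm 1 stores about $d^{1/\gamma}$ vectors, so its summary has about $d^{1+1/\gamma}$ bits. This is wasteful, because it estimates the bagged model very precisely and then adds noise. We can instead store a noisy copy of $\hat H$, which carries much less information.

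**Theorem 2.** *Under the hypotheses of Theorem 1, there is a $(2L_0+3)$-accurate scheme that has error $\delta$ on random requests, reads no examples, and stores*
$$M=O(kN^{1/\gamma})=O\big((2n^3d/\delta^2)^{1/\gamma}\big)$$
*bits. This count includes all randomness shared by the two procedures.*

The proof is in Appendix A. We do not claim that this compressed scheme is computationally efficient.

## 7 Lower Bounds

The upper bounds use about $dk^r$ bits, where $(n/k)^r\approx d$. We now show that both quantities are inherent.

**Theorem 3.** *For every integer $r\ge1$ and every $L\ge1$ there is $c>0$ with the following property. Suppose that $n\ge1/c$, $1\le k\le n/2$ and $d\ge n^2(n/k)^r/c$. Then, for some domain $W$, every $L$-accurate scheme that has error $1/4$ on random requests and reads at most $cn$ examples satisfies*
$$M\ge c\,d\,k^r/n^2.$$

In the hard problem, part of the optimum is a random multilinear function of $r$ unknown means. We test a model by evaluating this function after perturbing each mean with the noise in the deleted examples. A retrained model is independent of that noise, so the perturbation leaves its score almost unchanged. For the unlearner, the perturbation cancels the posterior mean, and what remains changes with $D$. A small summary cannot correlate with it for most requests. For $r=1$ the cancellation is the one behind fingerprinting arguments in privacy [20, 21]. Appendix B gives the proof.

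The restriction to random requests is also necessary.

**Theorem 4.** *On arbitrary requests, error $\delta$ is attained by a $9$-accurate scheme that reads no examples and stores $O(2^k(n+d\log(nd))\log(2/\delta))$ bits.*

*Conversely, for every $L\ge1$ there is $c>0$ with the following property. If $1/c\le k\le n/2$ and $d\ge n^2$, then for some domain $W$, every $L$-accurate scheme that has error $1/4$ on arbitrary requests and reads at most $cn$ examples satisfies $M\ge2^{ck}$.*

The upper bound is the elementary subsampling strategy. Both parts are proved in Appendix C.

## 8 Storage Complexity

Let $M_{\rm rand}$ be the least storage for which every domain in the unit ball of $\mathbb R^d$ admits a $9$-accurate scheme with no reads and error $1/4$ on random requests. Define $M_{\rm arb}$ likewise for arbitrary requests.

**Theorem 5.** *Fix $0<\gamma<1$ and $\beta>3$, and let $k=\lfloor n^{1-\gamma}\rfloor$ and $d=\lceil n^\beta\rceil$. As $n\to\infty$,*
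$$\Omega\big((d/n^3)^{1/\gamma}\big)\le M_{\rm rand}\le O\big((n^3d)^{1/\gamma}\big),\qquad M_{\rm arb}=2^{\Theta(k)}.$$
*The same bounds hold if the unlearner may read all deleted examples and a sufficiently small constant fraction of the retained ones.*

*Proof.* Theorems 2 and 4 give everything except the lower bound on $M_{\rm rand}$. Let $r\ge1$ be the largest integer with $2+\gamma r<\beta$, so that $r\ge(\beta-2)/\gamma-1$. Theorem 3 applies for large $n$ and gives $M=\Omega(n^{\beta-2+(1-\gamma)r})$. The exponent is at least $(\beta-2)/\gamma-1\ge(\beta-3)/\gamma$. The last assertion follows because $k=o(n)$. ∎

Thus the exponent of $d$ in the optimal storage tends to $1/\gamma$ as $\beta$ grows. Theorem 3 also marks the limit of polynomial storage. If $d=n^3$ and $k=n^{1-o(1)}$, it applies for every fixed $r$, so a scheme with $o(n)$ reads needs superpolynomial storage.

## 9 Conclusion

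For convex Lipschitz learning in polynomial dimension, a polynomial-size summary can replace the dataset for $n^{1-\gamma}$ random deletions at the optimal statistical rate. We have identified the exponent of the dimension in the size of that summary, and shown that adversarial deletions make it exponentially larger. Two questions remain: closing the $n^{O(1/\gamma)}$ gap, and attaining the compressed size efficiently.

## Appendix A: Proof of Theorem 2

We simulate a Gaussian channel by rejection sampling [22, 23], and then reduce the shared randomness by Newman's argument [24].

The learner publishes $R(H(S)+\sigma\zeta)$, whose accuracy follows as in Theorem 1. Put
$$\Phi^2=\frac{16enk^r}\delta,\qquad \tau=\frac\sigma\Phi,\qquad I=\frac1{\tau^2}\le8eN^{1/\gamma},\qquad \eta=\frac\delta{16}.$$

**Encoding with a shared tape.** Treat each request size $j$ separately. Let $P_0$ and $P_1$ be the laws of matrices with independent Gaussian entries of variance $\tau^2$ and means $0$ and $\hat H$. Under $P_1$, the variable $\log(dP_1/dP_0)$ is Gaussian with mean $s^2/2$ and variance $s^2$, where $s^2=\|\hat H\|_F^2/\tau^2\le I$. It exceeds $t=I+\ln(1/\eta)$ with probability at most $\eta$, since $s^2/2+s\sqrt{2\ln(1/\eta)}\le t$.

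The tape holds $\lceil2e^t/\eta\rceil$ independent draws from $P_0$. The learner accepts each with probability $\min(1,e^{-t}dP_1/dP_0)$ and stores the index of the first accepted draw $\tilde H$.

The measure $\min(P_1,e^tP_0)$ has mass at least $1-\eta$. Hence each trial succeeds with probability at least $e^{-t}/2$, and an accepted draw is within total variation $\eta$ of $P_1$. All trials fail with probability at most $\eta$. The $k$ indices take $O(k(I+\log(1/\eta)))=O(kN^{1/\gamma})$ bits.

**Decoding.** If encoding failed or $\|\phi(D)\|>\Phi$, output $R(0)$. Otherwise output
$$R\Big(\tilde H\phi(D)+\sqrt{\sigma^2-\tau^2\|\phi(D)\|^2}\;\zeta\Big).$$
When $\tilde H\sim P_1$, the argument of $R$ has law exactly $\mathcal N(\hat H\phi(D),\sigma^2\mathrm{Id})$.

Encoding contributes error at most $2\eta=\delta/8$. Proposition 1 and Markov's inequality give $\Pr(\|\phi(D)\|>\Phi)\le\delta/8$. By (2) and (4), truncation contributes at most $\sqrt{2n/N}/(2\sigma)=\delta/2$. The total is at most $3\delta/4$.

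**Storing the tape.** The scheme depends on $S$ only through the table $h$, so there are at most $Y^{2^n}2^n$ pairs $(h,D)$. Fix one. Let $Q_\omega$ be the output law given tape $\omega$, and let $\bar Q=\mathbb EQ_\omega$. For $E$ independent tapes, set
$$V=\mathrm{TV}\Big(\frac1E\sum_{i=1}^E Q_{\omega_i},\bar Q\Big).$$
There are at most $Y$ outputs, and $\mathrm{Var}(Q_\omega(y))\le\bar Q(y)$. Cauchy–Schwarz gives $\mathbb EV\le\frac12\sqrt{Y/E}$. McDiarmid's inequality gives $\Pr(V>\mathbb EV+\delta/8)\le e^{-E\delta^2/32}$.

Take $E=\lceil100\cdot2^nY/\delta^2\rceil$. By a union bound, some fixed list of tapes has $V\le\delta/4$ for all $(h,D)$. This list does not depend on the data, and we make it part of the scheme. The learner picks a uniform tape from it and stores its index, using $O(n+d\log(nd)+\log(1/\delta))=O(N)$ bits. The total error is at most $\delta$. ∎

## Appendix B: Proof of Theorem 3

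In this appendix $C$ denotes constants depending only on $r$ and $L$, and $n$ is large in terms of them. We use the standard fact that a matrix of independent standard Gaussians with at most $s$ rows and $s$ columns has expected squared operator norm $O(s)$.

### B.1 The hard problem

Let $m=\lfloor d/n\rfloor\ge n$ and $K=\lfloor c_1n\rfloor$, where $c_1\le1/2$ is chosen below. A model consists of blocks $x_1,\dots,x_r,y_1,\dots,y_K\in\mathbb R^m$, each of norm at most 2. We embed it in the unit ball of $\mathbb R^d$ as $w=(x/\sqrt{8r},\,y/\sqrt{8K},\,0)$. This defines $W$.

Independently draw $\mu_1,\dots,\mu_r\sim\mathcal N(0,\mathrm{Id}/m)$ and $(r+1)$-linear forms $A_1,\dots,A_K$ on $\mathbb R^m$ with i.i.d. $\mathcal N(0,1/m)$ coefficients. Write $\|A_i\|$ for the maximum of $|A_i|$ over unit arguments. Taking a $\frac1{2(r+1)}$-net in each argument shows that
$$\Pr(\|A_i\|>\kappa)\le2(4r+5)^{m(r+1)}e^{-m\kappa^2/8}\le e^{-m}$$
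for a suitable $\kappa=\kappa(r)\ge1$. Set
$$\Lambda=2^{r+1}\kappa,\qquad G=\sqrt{8r}(3r+1)+1,\qquad b=\frac{40GL}{\sqrt n},\qquad a=2r\Lambda^2b.$$
Note that $a^2n\le C$.

An example has a uniform *label* $(l,i)\in[r]\times[K]$. It contains $A_i$ and $z=a\mu_l+\xi$, where $\xi\sim\mathcal N(0,\mathrm{Id}/m)$ is fresh. We call $i$ its *type*. Its loss is $f/G$, where
$$f(w)=-r\langle\tilde z,x_l\rangle+\frac a2\sum_{l'=1}^r\|x_{l'}\|^2+b\Big(\frac12\|y_i\|^2-\tilde A_i(y_i,x_1,\dots,x_r)\Big).$$
Here $\tilde z=z\mathbf 1[\|z\|\le3]$ and $\tilde A_i=A_i\mathbf 1[\|A_i\|\le\kappa]$.

To check convexity, take a direction with components $u_l$ in $x_l$ and $u$ in $y_i$, and let $s=\sum_l\|u_l\|$. The second derivative on $W$ is at least
$$a\sum_l\|u_l\|^2+b\|u\|^2-b\Lambda(2s\|u\|+s^2)\ge(a-2r\Lambda^2b)\sum_l\|u_l\|^2=0.$$
The gradient with respect to $w$ has norm at most
$$\sqrt{8r}\,(3r+2a\sqrt r+b\Lambda\sqrt r)+\sqrt{8K}\,b(2+\Lambda).$$
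Choose $c_1$ so that the last term is at most 1. For large $n$ the total is at most $G$, so $f/G$ is a valid example.

Let $F=\mathbb Ef$. An $L$-accurate learner has expected excess risk at most $b/40$ for $F$.

Define $v_i$ by $\langle y,v_i\rangle=A_i(y,\mu_1,\dots,\mu_r)$. Let $\mathcal G$ be the event that $\|\mu_l\|\le2$, $\|A_i\|\le\kappa$ and $0.9\le\|v_i\|^2\le1.1$ for all $l,i$. Given $\mu$, the vector $v_i$ is centered Gaussian with covariance $\prod_l\|\mu_l\|^2\,\mathrm{Id}/m$. Chi-square concentration and a union bound give $\Pr(\mathcal G)\ge0.99$.

**Lemma 1.** *On $\mathcal G$, any model with $\langle y_i,v_i\rangle>0.1$ for at most $K/5$ indices has excess risk at least $0.16b$.*

*Proof.* We may assume $a\le1/2$. Then $\|z\|>3$ implies $\|\xi\|>2$, which has probability at most $e^{-m/2}$. By Cauchy–Schwarz, replacing $\tilde z$ by $z$ changes $F$ pointwise by at most $3re^{-m/4}\le b/200$.

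After this replacement, the risk of $(x,y)$ minus that of the feasible point $(\mu,v)$ is
$$\frac a2\sum_l\|x_l-\mu_l\|^2+\frac bK\sum_i\Big(\frac12\|y_i\|^2+\frac12\|v_i\|^2-A_i(y_i,x)\Big).$$
Changing one argument at a time gives
$$|A_i(y_i,x)-\langle y_i,v_i\rangle|\le\Lambda\|y_i\|\sum_l\|x_l-\mu_l\|\le\frac14\|y_i\|^2+r\Lambda^2\sum_l\|x_l-\mu_l\|^2.$$
The risk difference is therefore at least
$$\frac bK\sum_i\Big(\frac14\|y_i\|^2+\frac12\|v_i\|^2-\langle y_i,v_i\rangle\Big).$$
Every summand is at least $-\|v_i\|^2/2\ge-0.55$, and those with $\langle y_i,v_i\rangle\le0.1$ are at least $0.35$. The total is at least $0.17b$. Restoring $\tilde z$ costs at most $0.01b$. ∎

### B.2 The test

Draw $S$ i.i.d. from this problem, and draw a uniform request $D$ of size $k$. Put $p=k/n$, and let $I_l$ index the examples whose label begins with $l$. Define
$$\Psi_l=\mu_l-\frac ap\sum_{j\in D\cap I_l}\xi_j,\qquad Z_i=A_i(y_i,\Psi_1,\dots,\Psi_r).$$
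We first show that independent noise in the arguments has little effect.

**Lemma 2.** *Let $A$ be distributed as $A_i$, and let $y$ be a random vector with $\|y\|\le2$ that may depend on $A$. Let $g_1,\dots,g_r$ be fixed. Let $\zeta_l\sim\mathcal N(0,s_l^2\mathrm{Id}/m)$ be independent of each other and of $(A,y)$. Then*
$$\mathbb E\big(A(y,g+\zeta)-A(y,g)\big)^2\le\frac Cm\prod_l(\|g_l\|^2+s_l^2).$$

*Proof.* Expand the difference according to the nonempty set $J$ of arguments that receive $\zeta_l$. These terms are orthogonal. Let $A_J$ be the $m\times m^{|J|}$ matrix obtained by inserting $g_l$ for $l\notin J$. Given $(A,y)$, the term indexed by $J$ has second moment
$$\|A_J^\top y\|^2\prod_{l\in J}\frac{s_l^2}m.$$
The entries of $A_J$ are i.i.d. centered Gaussians of variance $\frac1m\prod_{l\notin J}\|g_l\|^2$. Thus $\mathbb E\|A_J\|_{\rm op}^2\le Cm^{|J|-1}\prod_{l\notin J}\|g_l\|^2$. Summing over $J$ proves the claim. ∎

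**Lemma 3.** *For the retrained model, $\mathbb E(Z_i-\langle y_i,v_i\rangle)^2\le C(n/k)^r/m$.*

*Proof.* Condition on the labels, $D$ and $\mu$. The deleted $\xi_j$ are independent of $(A_i,y_i)$. Apply Lemma 2 with $g_l=\mu_l$ and $s_l^2\le a^2k/p^2\le Cn/k$, and average over $\mu$. ∎

**Lemma 4.** *For the unlearned model, let $Z_i^0$ equal $Z_i$ if no example of type $i$ was read, and $0$ otherwise. Then*
$$\mathbb E(Z_i^0)^2\le\frac{Cn}m\left((n/k)^r+\frac M{k^r}\right).$$

*Proof.* Let $D$ be $p$-random instead. Set $y^0=y_i$ if $|D|=k$ and no example of type $i$ is read, and $y^0=0$ otherwise. Since $\Pr(|D|=k)\ge1/(2n)$, it suffices to bound $\mathbb EA_i(y^0,\Psi)^2$ by the stated quantity without the factor $n$. Condition on the labels throughout.

*Decomposition.* Let $n_l=|I_l|$. Given all the $z_j$, the means $\mu_l$ are independent Gaussians with means and covariances
$$\hat\mu_l=\frac{a\sum_{j\in I_l}z_j}{1+n_la^2},\qquad \frac{\mathrm{Id}}{m(1+n_la^2)}.$$
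For $j\in I_l$, put $\hat\xi_j=z_j-a\hat\mu_l=\mathbb E[\xi_j\mid z]$. Then $\hat\mu_l=a\sum_{j\in I_l}\hat\xi_j$, and so $\Psi_l=\Gamma_l+\zeta_l$, where
$$\Gamma_l=a\sum_{j\in I_l}\Big(1-\frac{\mathbf 1[j\in D]}p\Big)\hat\xi_j,\qquad \zeta_l=\Big(1+\frac{a^2|D\cap I_l|}p\Big)(\mu_l-\hat\mu_l).$$

Given $z$, the $\Gamma_l$ are independent and centered. Their covariances satisfy $\Sigma_l\preceq(a^2/p)\hat\Xi_l\hat\Xi_l^\top$, where $\hat\Xi_l$ has columns $(\hat\xi_j)_{j\in I_l}$. Jensen's inequality and $m\ge n$ give $\mathbb E\|\hat\Xi_l\|_{\rm op}^2\le C$. Also $a^2/p\le C/k$, each $\Sigma_l$ has rank at most $n$, and the $\Sigma_l$ are independent. Hence $\Sigma=\bigotimes_l\Sigma_l$ satisfies
$$\mathbb E\|\Sigma\|_{\rm op}\le Ck^{-r},\qquad \mathbb E\operatorname{tr}\Sigma\le C(n/k)^r.\tag{5}$$

*The posterior noise.* Given $(z,D)$, the $\zeta_l$ are independent isotropic Gaussians, and are independent of $(A_i,y^0)$. When $|D|=k$, their parameters satisfy $s_l\le1+a^2n\le C$. When $|D|\ne k$, we have $y^0=0$. Since $\mathbb E\|\Gamma_l\|^2\le Cn/k$, Lemma 2 gives
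$$\mathbb E\big(A_i(y^0,\Psi)-A_i(y^0,\Gamma)\big)^2\le\frac Cm(n/k)^r.\tag{6}$$

*The summary.* Now condition on $z$, on all coins of the scheme, and on $A_{i'}$ for $i'\ne i$. The summary is then a function of $A_i$ and does not depend on $D$.

For each possible summary $s$, define $y^s(D)$ by running the unlearner with that summary. Return $0$ if $|D|\ne k$ or if it tries to read an example of type $i$. The function $y^s$ does not depend on $A_i$, and it equals $y^0$ for the true summary.

View $A_i$ as the $m\times m^r$ matrix $X/\sqrt m$, where $X$ has standard Gaussian entries. Define the seminorm
$$Q_s(X)=\Big(\frac1m\,\mathbb E_D\big\langle y^s(D),X(\Gamma_1\otimes\dots\otimes\Gamma_r)\big\rangle^2\Big)^{1/2}.$$
Because $\|y^s(D)\|\le2$,
$$Q_s(X)\le2\sqrt{\|\Sigma\|_{\rm op}/m}\,\|X\|_F,\qquad \mathbb E_XQ_s(X)^2\le4\operatorname{tr}\Sigma/m.$$
Gaussian concentration for Lipschitz functions and a union bound over the $2^M$ summaries yield
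$$\mathbb E_X\max_sQ_s(X)^2\le\frac Cm\big(\operatorname{tr}\Sigma+M\|\Sigma\|_{\rm op}\big).$$
This bounds the conditional expectation of $A_i(y^0,\Gamma)^2$. Combining it with (5) and (6) proves the lemma. ∎

### B.3 Completing the proof

Suppose $M<cdk^r/n^2$. Since $m\ge d/(2n)$, we can choose $c$ so that the bounds in Lemmas 3 and 4 are both at most $10^{-6}$, and so that $cn\le K/20$.

If $K$ random variables each have second moment at most $10^{-6}$, then by Markov's inequality, with probability at least $0.99$, at most $K/20$ of them exceed $0.05$ in absolute value.

Let $\mathcal E$ be the event that $|Z_i|>0.05$ for at most $K/10$ indices. The unlearner reads at most $K/20$ types, so Lemma 4 shows that its model satisfies $\mathcal E$ with probability at least $0.99$.

Given $(S,D)$, the output of either procedure is independent of the remaining hidden variables. The forgetting guarantee therefore implies that the retrained model satisfies $\mathcal E$ with probability at least $0.74$.

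Now use Lemma 3 and $\Pr(\mathcal G)\ge0.99$. With probability at least $0.72$, the event $\mathcal G$ holds and the retrained model has $\langle y_i,v_i\rangle>0.1$ for at most $3K/20$ indices. By Lemma 1, its expected excess risk is at least $0.72\cdot0.16\,b>b/40$. But $S_{-D}$ is an i.i.d. sample of size $n-k\ge n/2$, so this contradicts accuracy. ∎

## Appendix C: Proof of Theorem 4

**Upper bound.** The learner publishes $h(T)$ for a uniform subset $T$, which is $7$-accurate with $L_0=3$. It stores $\lceil2^k\ln(1/\delta)\rceil$ further independent pairs $(T,h(T))$. The unlearner returns the first model whose set avoids $D$. One exists with probability at least $1-\delta$, and in that case it has exactly the law of retraining.

**The hard problem.** The lower bound embeds the indexing problem of one-way communication. For a small $c_1=c_1(L)$, set
$$b=\frac{40L}{\sqrt n},\qquad K=\lfloor c_1n\rfloor,\qquad J=\lceil100n/k\rceil,\qquad \ell=\lfloor c_1k/101\rfloor.$$
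Then $J\ell\le c_1n$, and $J(\ell+K)\le n^2$ when $k$ is large. A model consists of $x\in[-1,1]^{J\times\ell}$ and $y\in[-1,1]^{J\times K}$, embedded as $w=(x/\sqrt{2J\ell},\,y/\sqrt{2JK},\,0)$.

Greedy selection and Hoeffding's inequality give a code $\mathcal C\subseteq\{\pm1\}^\ell$ of size at least $e^{\ell/8}$ whose distinct words have inner product at most $\ell/2$. For each *group* $g\in[J]$, draw a uniform word $u_g\in\mathcal C$. For each $(g,i)\in[J]\times[K]$, draw a uniform table $\tau_{g,i}:\mathcal C\to\{\pm1\}$.

An example has a uniform label $(g,e,i)\in[J]\times[\ell]\times[K]$, and we again call $i$ its type. It contains the sign $s=u_{g,e}$ and the tables $(\tau_{g',i})_{g'\in[J]}$. Its loss is
$$f(w)=4b(1-sx_{g,e})+\frac bJ\sum_{g'=1}^J\max_{u\in\mathcal C}\Big[1-\tau_{g',i}(u)y_{g',i}-4\Big(1-\frac{\langle u,x_{g'}\rangle}\ell\Big)\Big]_+ .$$
This function is convex. Its Lipschitz constant in $w$ is at most $b(4\sqrt{2J\ell}+4\sqrt2+\sqrt{2K})$, which is at most 1 for small $c_1$ and large $n$.

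The population risk is zero at $x_g=u_g$, $y_{g,i}=\tau_{g,i}(u_g)$. Choosing the true word in each maximum gives
$$F(w)\ge\frac b{JK}\sum_{g,i}\big(1-\tau_{g,i}(u_g)y_{g,i}\big)\ge0.$$
Let $S'$ be an i.i.d. sample of size $n-k$, and let $(g,i)$ be uniform and independent of it. Accuracy implies that $\mathrm{Learn}(S')$ satisfies $\mathbb E[\tau_{g,i}(u_g)y_{g,i}]\ge0.975$.

**The request.** Let $\mathcal B$ be the event that $S'$ has at most $k$ examples in group $g$. By Markov's inequality, $\Pr(\mathcal B)\ge0.99$.

On $\mathcal B$, give each of these examples a twin with the opposite sign. Place the two next to each other, with the positive sign first. Append zero losses to obtain a dataset $S$ of size $n$. Let $D$ consist of the twins and the zero losses. Then $|D|=k$ and $S_{-D}=S'$, while $S$ does not depend on $u_g$.

Put $X=\mathbf 1_{\mathcal B}\,\tau_{g,i}(u_g)y_{g,i}\in[-1,1]$. Retraining has $\mathbb EX\ge0.965$, so the unlearner has $\mathbb EX\ge0.465$.

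**The summary.** The index $i$ is independent of the unlearner's run. So it reads an example of type $i$ with probability at most $cn/K\le0.05$.

Condition on $(g,i)$, the labels, all coins, and all words and tables other than $u_g$ and $\tau_{g,i}$. On $\mathcal B$, the summary is now a function of $\tau_{g,i}$, and the request is a function of the independent uniform word $u_g$.

For each possible summary $s$ and word $u$, let $y^s(u)\in[-1,1]$ be the resulting coordinate $y_{g,i}$, replaced by $0$ if an example of type $i$ is read. This function does not depend on $\tau_{g,i}$. The maximal inequality for Rademacher sums gives
$$\mathbb E\max_s\frac1{|\mathcal C|}\sum_{u\in\mathcal C}\tau_{g,i}(u)\,y^s(u)\le\sqrt{\frac{2M}{|\mathcal C|}}.$$
Therefore $0.465\le0.05+\sqrt{2M/|\mathcal C|}$, and $M\ge0.08\,e^{\ell/8}$. For sufficiently small $c$ and $k\ge1/c$, this is at least $2^{ck}$. ∎
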